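\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\err}{\mathrm{err}}

\title{Sharp Coverage Guarantees for Error-quantified Conformal Inference\\ with Arbitrary Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-quantified Conformal Inference (ECI) updates the threshold of a prediction set using both the miscoverage indicator and the size of the error. Its known coverage bound is a constant bias plus a multiple of the total variation of the reciprocal learning rates. The same variation appears in the best known bound for plain online gradient descent. We replace both terms by sharp ones. The worst-case coverage error is given by a penalized quantile regression on the learning rates, with a matching lower bound for each individual schedule whose steps are small relative to the score range. For a fixed learning rate, the formula is exact to within one miscovered round. We deduce a necessary and sufficient condition for long-term coverage, which is new even for binary feedback. Finally, skipping certain updates removes both the bias and the variation term. On each such schedule, the resulting rule is optimal within a factor of four, plus an additive constant, among all rules that shorten the steps of ECI.
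\end{abstract}

\section{Introduction}

Prediction sets for time series have to remain calibrated under dependence and distribution shift. Online conformal methods achieve this by raising a threshold after a miss and lowering it after a cover \citep{gibbs2021}. The ECI method of \citet{wu2025} adds an \emph{error quantification} (EQ) term, so that the step also depends on the distance between the score and the threshold.

For scores in $[0,B]$ and arbitrary positive learning rates $\eta_t$, Theorem 2 of \citet{wu2025} states that
\begin{equation}\label{eq:old}
\Big|\frac1T\sum_{t=1}^T(\err_t-\alpha)\Big|\le \frac{(B+M)\|\Delta_{1:T}\|_1}{T}+c\,[B+(1-\alpha+\lambda)M].
\end{equation}
Here $\err_t$ is the miscoverage indicator, $\Delta_1=\eta_1^{-1}$, $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$, and $M=\max_{t\le T}\eta_t$.\footnote{The original statement takes the maximum over $t\le T-1$. Its proof involves the threshold at time $T+1$, so we include $\eta_T$.} The constants $c$ and $\lambda$ bound the slope of the smoothing function and the EQ term. The second term of \eqref{eq:old} does not vanish with $T$, and for the standard Sigmoid it exceeds one once $B\ge4$. The first term can exceed one because of a slight jitter in the learning rates. The bound does not tell us whether either term reflects a real loss of coverage.

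We answer this question. Our contributions are as follows.
\begin{itemize}
\item We determine the worst-case coverage error of ECI. For a fixed learning rate, we find it to within one round (Theorem~\ref{thm:fixed}). For arbitrary learning rates, we prove a bound that implies \eqref{eq:old} for $\alpha\le1/2$, together with a matching lower bound for each schedule (Theorem~\ref{thm:main}). With binary feedback, the two differ by a factor of at most $(B+M)/(B-2M)$.
\item We characterize long-term coverage (Corollary~\ref{cor}). It holds for all bounded score sequences if and only if the EQ term vanishes and the cumulative learning rate at a random time is asymptotically shift invariant in total variation.
\item We introduce ECI-gate, which either takes the ECI step or skips it. Its coverage error is $O(1/(T\min_t\eta_t))$ however the rates oscillate. We prove that it is nearly optimal among rules that shorten the steps of ECI, and we bound the number of skipped steps (Theorem~\ref{thm:gate}).
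\end{itemize}

\section{Background and problem setup}

\subsection{Conformal inference}
A conformal prediction set contains the labels whose non-conformity score is at most a threshold. For exchangeable data, a suitable empirical quantile of past scores gives coverage at least $1-\alpha$ \citep{vovk2005}. For arbitrary sequences, the usual target is instead the frequency of misses over time.

\subsection{Conformal inference for sequential data}
\citet{gibbs2021} controlled this frequency by online gradient descent (OGD) with a fixed learning rate. \citet[Theorem 2]{abb2024} allowed arbitrary rates, and used summation by parts to obtain the first term of \eqref{eq:old}. That paper and \citet{wu2025} are the closest to ours. Later bounds for arbitrary rates keep the same form. The bound for the optimistic update of \citet{hu2025} has no bias, but is proportional to $\|\Delta_{1:T}\|_1$. The bound for the dual-feedback update of \citet[Theorem 4.6]{du2026} contains both $\|\Delta_{1:T}\|_1$ and a constant bias. We know of no earlier lower bound for a general schedule, and no characterization of the schedules that give coverage.

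A separate line of work enforces coverage by overriding a base method. Conformal PID uses a saturating integrator \citep{pid2023}. \citet{gui2026} output the empty set or the whole label space when the cumulative miscoverage error reaches a budget, which can give error $O(1/T)$ for any base method. ECI-gate borrows from these works the idea of monitoring the cumulative error, and it resembles conditional integration in control. It differs in that its threshold never moves further than the ECI update prescribes. What is new in Theorem~\ref{thm:gate} is the guarantee under this restriction and its optimality, since the rate $1/T$ alone is known.

\subsection{Problem setup}
At time $t$ we output $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$ and then observe $s_t=S_t(X_t,Y_t)$. Fix $\alpha\in(0,1)$ and put
\[
\err_t=\mathbf 1\{s_t>q_t\},\qquad E_T=\sum_{t=1}^T(\err_t-\alpha),\qquad E_0=0.
\]
Round $t$ is a \emph{miss} if $\err_t=1$ and a \emph{cover} otherwise. \emph{Long-term coverage} means $E_T/T\to0$. With learning rates $\eta_t>0$, the ECI update is
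\begin{equation}\label{eq:eci}
q_{t+1}=q_t+\eta_t\psi_t,\qquad \psi_t=\err_t-\alpha+g(s_t-q_t).
\end{equation}
The EQ function is $g(x)=xf'(x)$, where $f$ is a smoothed indicator. The case $g\equiv0$ is OGD.

\section{Worst-case coverage of error-quantified conformal inference}

\subsection{Measuring the irregularity of the learning rates}

Summation by parts multiplies each threshold increment by $1/\eta_t$, and so pays for every fluctuation of $1/\eta_t$. We instead multiply by a more regular sequence $w_t$ and pay for the mismatch. Let $\rho_\beta(u)=\max\{(1-\beta)u,-\beta u\}$ be the quantile loss. For $\beta\in(0,1)$ and $b\ge0$, define
\begin{equation}\label{eq:Q}
Q_\beta(b)=\min_{w\in[0,\infty)^T}\Big\{\sum_{t=1}^T\rho_\beta(1-\eta_tw_t)+b\sum_{t=1}^T(w_t-w_{t-1})_+\Big\},\qquad w_0=0 .
\end{equation}

To account for the EQ term, suppose that each miss is marginal and each cover has $g=-\ell$. Then $\psi_t=(1+\ell)(\err_t-\beta)$ with $\beta=(\alpha+\ell)/(1+\ell)$, so ECI acts as OGD at the wrong level. This motivates the definition
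\begin{equation}\label{eq:V}
V_\alpha(b,\ell)=(\beta-\alpha)T+Q_\beta\Big(\frac{b}{1+\ell}\Big),\qquad \beta=\frac{\alpha+\ell}{1+\ell},\qquad \beta-\alpha=\frac{(1-\alpha)\ell}{1+\ell}.
\end{equation}
The function $V_\alpha$ is nondecreasing in $b$. All terms in \eqref{eq:Q} and \eqref{eq:V} are nonnegative, so
\begin{equation}\label{eq:scale}
V_\alpha(\kappa b,\ell)\ge\kappa V_\alpha(b,\ell)\qquad\text{for }0\le\kappa\le1.
\end{equation}

The order of $Q_\beta$ has a probabilistic description. Let $\tau_t=\sum_{i\le t}\eta_i$. Draw $t$ uniformly from $\{1,\dots,T\}$, and then draw $Z_T$ uniformly from $(\tau_{t-1},\tau_t]$. Put
\begin{equation}\label{eq:omega}
\omega_T(b)=\sup_{0\le\delta\le b}d_{\mathrm{TV}}(Z_T,Z_T+\delta).
\end{equation}
Proposition~\ref{prop:mod} shows that $Q_\beta(b)$ is of order $T\omega_T(b)$.

\subsection{Extended version}

\textbf{Damped rules.} We call a rule \emph{damped} if it has the form
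\begin{equation}\label{eq:damped}
q_{t+1}=q_t+\theta_t\eta_t\psi_t,\qquad\theta_t\in[0,1],
\end{equation}
where $\theta_t$ is a function of $q_1,s_1,\dots,s_t$. In our lower bounds, the rule may also know $B$, $T$ and the whole schedule.

\textbf{ECI-gate.} Given a tolerance $K\ge0$, set
\begin{equation}\label{eq:gate}
\theta_t=\begin{cases}0&\text{if }\err_t=0\text{ and }E_t>K,\text{ or if }\err_t=1\text{ and }E_t<-K,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
The threshold is not lowered while there have been too many misses, and it is not raised while there have been too few. The rule coincides with ECI as long as $|E_t|\le K$.

\subsection{Distribution-free coverage guarantees}

All proofs are in Appendix~\ref{app:proofs}. The following two assumptions hold throughout.

\begin{assumption}\label{a1}
The initial threshold $q_1$ and all scores $s_t$ lie in $[0,B]$.
\end{assumption}
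\begin{assumption}\label{a2}
The function $g$ is continuous at $0$, $g(0)=0$, and $xg(x)\ge0$ and $|g(x)|\le\lambda$ for all $x$.
\end{assumption}

For $g(x)=xf'(x)$, Assumption~\ref{a2} follows from the assumptions of \citet{wu2025} when $f$ is nondecreasing, a property that their proofs also use. We write
\[
m=\min_{t\le T}\eta_t,\qquad M=\max_{t\le T}\eta_t,\qquad J=(1+\lambda)M,\qquad \lambda_\pm=\sup_{0\le x\le B+J}|g(\pm x)|.
\]
Thus $J$ bounds the length of a step. Our upper bounds hold along each path, so they allow data-dependent learning rates. In the lower bounds the schedule is fixed in advance, and $\sup$ ranges over all $q_1,s_1,\dots,s_T\in[0,B]$.

We begin with a fixed learning rate.

\begin{theorem}\label{thm:fixed}
Let $\eta_t\equiv\eta$, and put
\[
H_\alpha(\ell)=\min\Big\{(1-\alpha)T,\ \frac{(1-\alpha)\ell T+B/\eta}{1+\ell}\Big\}.
\]
ECI satisfies $-H_{1-\alpha}(\lambda_+)-1\le E_T\le H_\alpha(\lambda_-)+1$. If $J\le B$, then for every $x\in(0,B]$,
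\[
\sup E_T\ge H_\alpha(|g(-x)|)-1,\qquad \sup(-E_T)\ge H_{1-\alpha}(g(x))-1 .
\]
\end{theorem}

If $J\le B$ and the suprema $\lambda_\pm$ are attained in $(0,B]$, this gives the largest and smallest possible numbers of misses to within one, for every $T$. The extreme long-run miscoverage rates are then exactly $\alpha/(1+\lambda_+)$ and $(\alpha+\lambda_-)/(1+\lambda_-)$.

Our main theorem treats arbitrary learning rates.

\begin{theorem}\label{thm:main}
Let $\{\eta_t\}$ be any positive sequence.
\begin{enumerate}
\item[(a)] ECI satisfies
\[
-V_{1-\alpha}\big(B+(1+\lambda_+)M,\ \lambda_+\big)\ \le\ E_T\ \le\ V_\alpha\big(B+(1+\lambda_-)M,\ \lambda_-\big).
\]
\item[(b)] For every $x$ with $0<x\le B-2J$,
\[
\sup E_T\ge V_\alpha\big(B-x-2J,\ |g(-x)|\big),\qquad \sup(-E_T)\ge V_{1-\alpha}\big(B-x-2J,\ g(x)\big).
\]
\end{enumerate}
\end{theorem}

The single choice $w_t=1/\eta_t$ in part (a) gives Theorem 2 of \citet{abb2024} and, for $\alpha\le1/2$, the bound \eqref{eq:old}; see Appendix~\ref{app:old}. Part (b) shows how little room is left. If $\lambda_-$ (respectively $\lambda_+$) is attained at $x\in(0,B-2J)$, then by \eqref{eq:scale} the corresponding bound in (a) exceeds the true worst case by a factor of at most
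\[
\frac{B+J}{B-x-2J}.
\]
This holds for every schedule, every horizon and every $\alpha$. For OGD we take $\lambda=0$ and let $x\downarrow0$, and the factor becomes $(B+M)/(B-2M)$.

The next corollary gives an explicit form. It also covers EQ functions whose peak lies outside the score range.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] ECI satisfies
\[
\frac{\alpha}{1+\lambda_+}-2\omega_T(B+M)\le\frac1T\sum_{t=1}^T\err_t\le\frac{\alpha+\lambda_-}{1+\lambda_-}+2\omega_T(B+M).
\]
\item[(b)] Suppose that $J\le B/8$ and that $g(x)/x$ is nonincreasing in $|x|$ on each half-line. Then, with constants depending only on $\alpha$ and $\lambda$,
\[
\sup\frac{|E_T|}{T}\ \asymp\ \sup_{|x|\le B}|g(x)|+\omega_T(B).
\]
\item[(c)] Fix $q_1\ge0$ and a bounded positive schedule $\{\eta_t\}_{t\ge1}$. ECI has long-term coverage on every bounded nonnegative score sequence if and only if $g\equiv0$ and $\omega_T(1)\to0$.
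\end{enumerate}
\end{corollary}

The shape condition in (b) holds for the Sigmoid and the Gaussian error function at every scale. By (c), no bounded schedule fixed in advance restores long-term coverage when an EQ term is present, so the update has to change.

For a damped rule $\mathcal R$, let $W(\mathcal R)=\sup\max_I|\sum_{t\in I}(\err_t-\alpha)|$ be its worst-case error over all intervals $I\subseteq\{1,\dots,T\}$. Let $D$ be the number of covers up to time $T$ with $\theta_t<1$.

\begin{theorem}\label{thm:gate}
Let $\{\eta_t\}$ be any positive sequence, and let $\beta=(\alpha+\lambda_-)/(1+\lambda_-)$.
\begin{enumerate}
\item[(a)] ECI-gate satisfies
\[
\Big|\frac1T\sum_{t=1}^T(\err_t-\alpha)\Big|\le\frac KT+\frac{B+J}{mT}.
\]
\item[(b)] If $J\le B/3$, then $W(\text{ECI-gate})\le4\,W(\mathcal R)+2K+2$ for every damped rule $\mathcal R$.
\item[(c)] If $K\ge(B+M)/m$, then ECI-gate satisfies $\beta D\le V_\alpha(B+(1+\lambda_-)M,\lambda_-)$. Conversely, let $\eta_t\equiv\eta$, $J\le B$, and $\lambda_-=|g(-x)|$ for some $x\in(0,B]$. Then every damped rule has an input on which $\beta D\ge(\beta-\alpha)T-E_T-1$.
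\end{enumerate}
\end{theorem}

Part (c) also holds for altered misses, with $(\alpha,\lambda_-,|g(-x)|,E_T)$ replaced by $(1-\alpha,\lambda_+,g(x),-E_T)$. The gate is therefore rarely active whenever Theorem~\ref{thm:main} certifies a small error for ECI. In the fixed-rate setting of (c), it skips covers on at most a fraction $1-\alpha/\beta+O(1/T)$ of all rounds. No damped rule with $\sup E_T=o(T)$ has a smaller limiting worst-case fraction.

\section{Examples}

The following examples are analytic. The numerical values use $\alpha=0.1$.

\subsection{The standard Sigmoid}
For $f(x)=1/(1+e^{-x})$, the function $|g|$ peaks at $\pm x_*$, where $x_*\tanh(x_*/2)=1$. This gives $x_*\approx1.543$ and $\lambda\approx0.2239$. Let $B\ge x_*$, and fix $\eta\le B/(1+\lambda)$. By Theorem~\ref{thm:fixed}, the extreme long-run miscoverage rates are approximately
\[
8.17\%\qquad\text{and}\qquad26.46\%,
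\]
for all such $B$ and $\eta$. In comparison, the bias term of \eqref{eq:old} is at least $B/4>0.38$.

The upper extreme $\beta=(\alpha+\lambda)/(1+\lambda)$ is approached even by i.i.d.\ scores. Let $s_t=x_*$ with probability $p\in(\beta,1)$, and let $s_t=0$ otherwise. The conditional mean of $\psi_t$ is at least $1-\alpha$ if $q_t<0$, at least $(1+\lambda)(p-\beta)$ if $0\le q_t<x_*$, and at most $-\alpha$ if $q_t\ge x_*$. With $\kappa=\min\{\alpha,1-\alpha,p-\beta\}$, we get
\[
\mathbb E(q_{t+1}-x_*)^2\le\mathbb E(q_t-x_*)^2-2\eta\kappa\,\mathbb E|q_t-x_*|+\eta^2(1+\lambda)^2 .
\]
Hence $\limsup_TT^{-1}\sum_{t\le T}\mathbb E|q_t-x_*|\le\eta(1+\lambda)^2/(2\kappa)$. Summing \eqref{eq:eci} gives $\mathbb EE_T=-\sum_{t\le T}\mathbb EG(q_t)+O(1)$, where $G(q)=p\,g(x_*-q)+(1-p)g(-q)$ is bounded and continuous. Letting $T\to\infty$ and then $\eta\to0$, the expected miscoverage rate tends to $\alpha-G(x_*)=\alpha+(1-p)\lambda$. This tends to $\beta$ as $p\downarrow\beta$.

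\subsection{A jittered decaying rate}
Take OGD with $\eta_t=\eta t^{-1/2}\big(1+(-1)^t/(2\sqrt t)\big)$. Then $|\Delta_t|\to1/\eta$, so the bound of \citet{abb2024} tends to the constant $(B+M)/\eta$. Taking $w_t=\sqrt t/\eta$ in Theorem~\ref{thm:main}(a) gives
\[
\frac{|E_T|}{T}\le\frac{1+(B+M)/\eta}{\sqrt T}.
\]

\subsection{An alternating rate}
Take OGD with rates $\eta,2\eta,\eta,2\eta,\dots$ and $B\ge5\eta$. The earlier bound exceeds one. The choices $w\equiv1/\eta$ and $w\equiv1/(2\eta)$ give $Q_{0.1}(b)\le0.05\,T+O(1)$ and $Q_{0.9}(b)\le0.025\,T+O(1)$. For $b\ge0.2\eta$, the vectors $(0.3,0,0.3,0,\dots)$ and $(1,0.85,1,0.85,\dots)$ in Proposition~\ref{prop:dual} give the reverse inequalities. By Theorem~\ref{thm:main}, the extreme long-run miscoverage rates are exactly $7.5\%$ and $15\%$.

\section{Conclusion}

The worst-case coverage error of ECI has two sources. The EQ term shifts the level that the method tracks, and irregular learning rates add an error given by a penalized quantile regression. We have bounded their combined effect from both sides, and shown that skipping updates removes the bias and the dependence on oscillation. The lower bounds concern schedules fixed in advance, with steps at most a constant fraction of the score range. A particular data-dependent schedule may do better than our upper bound. We have not studied the width of the prediction sets.

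\appendix

\section{Proofs of main results}\label{app:proofs}

\textbf{Reflection.} Replace $(q_t,s_t,\alpha,\err_t,g(x))$ by $(B-q_t,B-s_t,1-\alpha,1-\err_t,-g(-x))$. This preserves \eqref{eq:eci}, \eqref{eq:damped}, \eqref{eq:gate} and both assumptions. It exchanges $\lambda_+$ with $\lambda_-$ and changes the sign of $E_t$. It also changes how a tie $s_t=q_t$ is counted. However, the arguments below use only that $s_t\ge q_t$ on a miss and $s_t\le q_t$ on a cover. It therefore suffices to prove one of each pair of mirrored statements.

\subsection{Propositions}

The first step of the next proposition is the usual boundedness argument \citep{gibbs2021,abb2024,wu2025}.

\begin{proposition}\label{prop:pot}
Let $\beta=(\alpha+\lambda_-)/(1+\lambda_-)$ and $b=B/(1+\lambda_-)+M$. For any damped rule, define
\[
p_t=\frac{\min\{q_t,\,B+(1-\alpha)M\}+(\alpha+\lambda_-)M}{1+\lambda_-}.
\]
Then $p_t\in[0,b]$ for $t\le T+1$. If $\theta_t=1$, then $p_{t+1}-p_t\ge\eta_t(\err_t-\beta)$, and for every $w_t\ge0$,
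\begin{equation}\label{eq:step}
\err_t-\beta\le\rho_\beta(1-\eta_tw_t)+w_t(p_{t+1}-p_t).
\end{equation}
\end{proposition}
\begin{proof}
The threshold rises only on a miss, when $q_t\le B$. It falls only on a cover, when $q_t\ge0$. Each step has length at most $J$, so $q_t\in[-J,B+J]$ by induction. Hence $|s_t-q_t|\le B+J$, and a cover lowers the threshold by at most $(\alpha+\lambda_-)\eta_t$. The same induction now gives $q_t\ge-(\alpha+\lambda_-)M$, so $p_t\in[0,b]$.

Let $\theta_t=1$. On a cover, $p_t$ falls by at most $\beta\eta_t$. On a miss, both $q_{t+1}$ and $B+(1-\alpha)M$ are at least $q_t+(1-\alpha)\eta_t$. So $p_t$ rises by at least $(1-\alpha)\eta_t/(1+\lambda_-)=(1-\beta)\eta_t$. Finally,
\[
\err_t-\beta=(1-\eta_tw_t)(\err_t-\beta)+w_t\eta_t(\err_t-\beta),
\]
and the first term is at most $\rho_\beta(1-\eta_tw_t)$.
\end{proof}

\begin{proposition}\label{prop:dual}
For $b\ge0$,
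\[
Q_\beta(b)=\max\Big\{\sum_{t=1}^T(e_t-\beta):\ e\in[0,1]^T,\ \ u_0,\dots,u_T\in[0,b],\ \ u_t-u_{t-1}=\eta_t(e_t-\beta)\ \ \forall t\Big\}.
\]
\end{proposition}
\begin{proof}
This linear program is bounded, and $e\equiv\beta$, $u\equiv0$ is feasible. Attach a multiplier $w_t\in\mathbb R$ to the $t$-th equality, and set $w_0=w_{T+1}=0$. The Lagrangian is
\[
\sum_{t=1}^T(1-\eta_tw_t)(e_t-\beta)+\sum_{t=0}^Tu_t(w_t-w_{t+1}).
\]
Its maximum over $e\in[0,1]^T$ and $u\in[0,b]^{T+1}$ is
\[
\sum_{t=1}^T\rho_\beta(1-\eta_tw_t)+b\sum_{t=0}^T(w_t-w_{t+1})_+ .
\]
By linear programming duality, the value of the program is the minimum of this expression over $w$. Replacing each $w_t$ by $(w_t)_+$ increases neither sum. For $w\ge0$, the total fall equals the total rise:
\begin{equation}\label{eq:rise}
\sum_{t=0}^T(w_t-w_{t+1})_+=\sum_{t=1}^T(w_t-w_{t-1})_+ .
\end{equation}
This gives \eqref{eq:Q}.
\end{proof}

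The vector $e$ is a fractional pattern of misses. We make it integral by pairwise rounding, a device from sampling and combinatorial optimization \citep{deville1998,ageev2004}.

\begin{proposition}\label{prop:round}
For every $e\in[0,1]^T$ there is $z\in\{0,1\}^T$ such that $\sum_tz_t\ge\sum_te_t$ and $|\sum_{i\le t}\eta_i(z_i-e_i)|<M$ for all $t\le T$.
\end{proposition}
\begin{proof}
We construct vectors $e^{(1)}=e,e^{(2)},\dots,e^{(T)}$ in $[0,1]^T$. The vector $e^{(t)}$ will agree with $e$ after coordinate $t$, will have at most one fractional coordinate among the first $t$, and will satisfy $\sum_{i\le t}\eta_ie^{(t)}_i=\sum_{i\le t}\eta_ie_i$.

If $e^{(t)}$ has at most one fractional coordinate among the first $t+1$, put $e^{(t+1)}=e^{(t)}$. Otherwise it has exactly two, say $i$ and $j$ with $\eta_i\le\eta_j$. Add $r/\eta_i$ to coordinate $i$ and subtract $r/\eta_j$ from coordinate $j$, increasing $r$ from zero until one of them becomes an integer. The weighted sum is unchanged, and the unweighted sum does not decrease.

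Obtain $z$ by rounding up the remaining fractional coordinate of $e^{(T)}$, if there is one. Integer coordinates are never changed. Among the first $t$ coordinates, $z$ and $e^{(t)}$ therefore differ in at most one, and by less than $1$.
\end{proof}

\begin{proposition}\label{prop:real}
Let $x>0$, $\ell=|g(-x)|$, $b\ge0$ and $R=b+2J$. There is $y\in(0,R)$ with the following property. If $[q_1-y,\,q_1-y+R]\subseteq[x,B]$, then some scores in $[0,B]$ make ECI satisfy $E_T\ge V_\alpha(b,\ell)$.
\end{proposition}
\begin{proof}
Let $\beta=(\alpha+\ell)/(1+\ell)$. Take a maximizer $(e,u)$ in Proposition~\ref{prop:dual} for $Q_\beta(b/(1+\ell))$, and round $e$ to $z$ by Proposition~\ref{prop:round}. For $0\le t\le T$, put
\[
v_t=(1+\ell)\Big(M+u_0+\sum_{i\le t}\eta_i(z_i-\beta)\Big)=(1+\ell)\Big(M+u_t+\sum_{i\le t}\eta_i(z_i-e_i)\Big).
\]
Then $v_t\in(0,R)$. Set $y=v_0$ and $\bar q_{t+1}=q_1-y+v_t$, so that $\bar q_1=q_1$ and $\bar q_{t+1}\in(x,B)$.

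Fix $\varepsilon>0$. Choose $s_t=q_t+\varepsilon$ if $z_t=1$, and $s_t=q_t-x$ if $z_t=0$. Then $\err_t=z_t$ and
\[
q_{t+1}-q_t=(1+\ell)\eta_t(z_t-\beta)+\eta_tz_tg(\varepsilon).
\]
Thus $|q_t-\bar q_t|\le TMg(\varepsilon)$. Since $g(\varepsilon)\to0$ as $\varepsilon\to0$, all scores lie in $[0,B]$ when $\varepsilon$ is small enough. Finally,
\[
E_T=(\beta-\alpha)T+\sum_t(z_t-\beta)\ge(\beta-\alpha)T+\sum_t(e_t-\beta)=V_\alpha(b,\ell).\qedhere
\]
\end{proof}

The next proposition is a version of the classical equivalence between a $K$-functional and a modulus of continuity \citep[Chapter 6]{devore1993}. We prove the form that we need.

\begin{proposition}\label{prop:mod}
For $b>0$, we have $\min\{\beta,1-\beta\}\,T\omega_T(b)\le Q_\beta(b)\le2T\omega_T(b)$. Moreover, $\omega_T(kb)\le\lceil k\rceil\,\omega_T(b)$ for $k>0$.
\end{proposition}
\begin{proof}
Let $h=1/\eta_t$ on the cell $(\tau_{t-1},\tau_t]$ for $t\le T$, and $h=0$ elsewhere. The density of $Z_T$ is $h/T$, so
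\begin{equation}\label{eq:h}
T\omega_T(b)=\sup_{0\le\delta\le b}\tfrac12\|h(\cdot+\delta)-h\|_1.
\end{equation}
The last claim follows from the triangle inequality.

For the lower bound, take $w\ge0$. Let $\phi=w_t$ on the $t$-th cell and $\phi=0$ elsewhere. Then $\|h-\phi\|_1=\sum_t|1-\eta_tw_t|$. The total variation of $\phi$ is $2\sum_t(w_t-w_{t-1})_+$, and $\|\phi(\cdot+\delta)-\phi\|_1$ is at most $\delta$ times this. Hence
\[
T\omega_T(b)\le\sum_t|1-\eta_tw_t|+b\sum_t(w_t-w_{t-1})_+ .
\]
Now use $\rho_\beta(u)\ge\min\{\beta,1-\beta\}|u|$ and minimize over $w$.

For the upper bound, let $\phi(u)=b^{-1}\int_0^bh(u+\delta)\,d\delta$. We have $\int(h-\phi)=0$ and $\rho_\beta(u)=|u|/2+(1/2-\beta)u$, so
\[
\int\rho_\beta(h-\phi)=\tfrac12\|h-\phi\|_1\le T\omega_T(b).
\]
Also $\phi'=(h(\cdot+b)-h)/b$ almost everywhere, so $b\int(\phi')_+\le T\omega_T(b)$. Let $w_t$ be the average of $\phi$ over the $t$-th cell. By Jensen's inequality, $\rho_\beta(1-\eta_tw_t)$ is at most the integral of $\rho_\beta(h-\phi)$ over that cell. By continuity, $w_t=\phi(\xi_t)$ for some $\xi_t\in[\tau_{t-1},\tau_t]$, and $w_0=\phi(-b)$. Therefore $\sum_t(w_t-w_{t-1})_+\le\int(\phi')_+$. Each term of \eqref{eq:Q} is thus at most $T\omega_T(b)$.
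\end{proof}

\begin{proposition}\label{prop:adv}
Let $\eta_t\equiv\eta$, $J\le B$, $x\in(0,B]$, $\ell=|g(-x)|$, $\beta=(\alpha+\ell)/(1+\ell)$ and $\delta>0$. For any damped rule started at $q_1=0$, there are scores in $[0,B]$ such that $q_{T+1}\ge0$ and
\[
E_T+\beta D\ge(\beta-\alpha)T+\frac{q_{T+1}}{(1+\ell)\eta}-\delta .
\]
On these scores, either every round is a miss or $q_{T+1}\ge B-(1+\ell)\eta$.
\end{proposition}
\begin{proof}
Let $a=\min\{B,\ B+x-(1-\alpha)\eta\}$. Then $a\ge x$ and $a\ge B-(1-\alpha)\eta$. If $q_t\ge a$, choose $s_t=q_t-x$. If $q_t<a$, choose $s_t=q_t+\varepsilon_t$, with $\varepsilon_t>0$ so small that $s_t\le B$, $\eta g(\varepsilon_t)<a-q_t$ and $g(\varepsilon_t)\le\delta/T$.

After a miss, $q_{t+1}<a+(1-\alpha)\eta$. After a cover, $q_{t+1}\ge a-(\alpha+\ell)\eta\ge B-(1+\ell)\eta\ge0$. By induction, $0\le q_t<a+(1-\alpha)\eta\le B+x$, so all scores lie in $[0,B]$. The threshold does not fall after the last cover, which proves the final claim.

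Let $n$ be the number of misses. There are $T-n-D$ undamped covers, so
\[
q_{T+1}/\eta\le(1-\alpha)n+\delta-(\alpha+\ell)(T-n-D)=(1+\ell)(n-\beta T+\beta D)+\delta .
\]
Substituting $n=E_T+\alpha T$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
Sum the inequality $p_{t+1}-p_t\ge\eta(\err_t-\beta)$ of Proposition~\ref{prop:pot}. This gives
\[
E_T\le(\beta-\alpha)T+\frac b\eta=\frac{(1-\alpha)\lambda_-T+B/\eta}{1+\lambda_-}+1 .
\]
Since also $E_T\le(1-\alpha)T$, the upper bound follows.

For the lower bound, apply Proposition~\ref{prop:adv} to ECI, for which $D=0$. Either $E_T=(1-\alpha)T$, or
\[
E_T\ge\frac{(1-\alpha)\ell T+B/\eta}{1+\ell}-1-\delta .
\]
Let $\delta\downarrow0$. The bounds for $-E_T$ follow by reflection.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
(a) Take $\beta$, $b$ and $p_t$ from Proposition~\ref{prop:pot}. Let $w\ge0$, with $w_0=w_{T+1}=0$. Since $p_t\in[0,b]$, equation \eqref{eq:rise} gives
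\[
\sum_{t=1}^Tw_t(p_{t+1}-p_t)=\sum_{t=0}^T(w_t-w_{t+1})p_{t+1}\le b\sum_{t=1}^T(w_t-w_{t-1})_+ .
\]
Sum \eqref{eq:step} over $t$ and minimize over $w$. We obtain
\[
E_T\le(\beta-\alpha)T+Q_\beta(b)=V_\alpha\big(B+(1+\lambda_-)M,\lambda_-\big).
\]

(b) Apply Proposition~\ref{prop:real} with $b=B-x-2J$ and $q_1=x+y$. The interval in its hypothesis is then exactly $[x,B]$.

In both parts, the statement for $-E_T$ follows by reflection.\qed

\subsection{Proof of Corollary~\ref{cor}}
(a) Combine Theorem~\ref{thm:main}(a) with Proposition~\ref{prop:mod}, using $B/(1+\lambda_\pm)+M\le B+M$.

(b) Write $\lambda_B=\sup_{|x|\le B}|g(x)|$. The shape condition gives $|g(\kappa x)|\ge\kappa|g(x)|$ for $\kappa\in[0,1]$, and so $\lambda_\pm\le\frac98\lambda_B$. Part (a) then gives $|E_T|/T\le\frac98\lambda_B+4\omega_T(B)$.

The same inequality provides $x\in(0,B/2]$ with $\max\{g(x),|g(-x)|\}\ge\lambda_B/4$. By reflection, assume that $\ell=|g(-x)|\ge\lambda_B/4$. Put $\mu=\min\{\alpha,1-\alpha\}/(1+\lambda)$ and $\beta=(\alpha+\ell)/(1+\ell)$. Then $\beta-\alpha\ge\mu\ell$, $\min\{\beta,1-\beta\}\ge\mu$ and $B-x-2J\ge B/4$. Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:mod} give
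\[
\sup\frac{|E_T|}T\ge\frac{\mu\lambda_B}{4}+\frac{\mu\,\omega_T(B)}{\lceil4(1+\lambda)\rceil}.
\]

(c) In this part $M=\sup_{t\ge1}\eta_t$ and $J=(1+\lambda)M$. Sufficiency follows from (a), because $\omega_T(B+M)\le\lceil B+M\rceil\omega_T(1)$.

For necessity, first suppose that $\sum_t\eta_t<\infty$. A constant score larger than $q_1+(1+\lambda)\sum_t\eta_t$ is then always missed, so coverage fails.

Now suppose that $\sum_t\eta_t=\infty$, and that $g\not\equiv0$ or $\limsup\omega_T(1)>0$. If $g\not\equiv0$, choose $x>0$ such that $g(x)$ or $g(-x)$ is nonzero. Otherwise take $x=1$. Fix $B\ge\max\{q_1,\,2(x+1+\lambda+3J)\}$. By reflection, we may assume that $\ell=|g(-x)|$ is positive whenever $g\not\equiv0$. With $\beta=(\alpha+\ell)/(1+\ell)$ and $\mu=\min\{\beta,1-\beta\}$, we have
\[
\kappa:=\beta-\alpha+\mu\limsup_T\omega_T(1)>0 .
\]
We show that every finite score sequence in $[0,B]$ has a proper extension in $[0,B]$, of some length $T$, with $E_T\ge\kappa T/2$. Repeating this extension produces one infinite sequence on which long-term coverage fails.

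First play $s_t=B$ when $q_t\le B/2$, and $s_t=0$ otherwise. Each step points towards $B/2$, and its length lies between $\min\{\alpha,1-\alpha\}\eta_t$ and $J$. Since $\sum_t\eta_t=\infty$, we reach a time $n$ with $|q_{n+1}-B/2|\le J$.

For $T>n$, apply Proposition~\ref{prop:real} to the rates $\eta_{n+1},\dots,\eta_T$ with $b=1+\ell$. Its hypothesis holds, because every interval of length at most $1+\lambda+2J$ that contains $q_{n+1}$ lies in $[x,B]$. Deleting the first $n$ cells changes $h$ by a function of $L^1$ norm $n$, so it lowers the right side of \eqref{eq:h} by at most $n$. By Proposition~\ref{prop:mod}, the resulting extension satisfies
\[
E_T-E_n\ge(\beta-\alpha)(T-n)+\mu\,(T\omega_T(1)-n).
\]
Hence $E_T\ge(\beta-\alpha+\mu\,\omega_T(1))T-3n$. This is at least $\kappa T/2$ for a suitable large $T$.\qed

\subsection{Proof of Theorem~\ref{thm:gate}}
Let $I$ range over the intervals of $\{1,\dots,T\}$, including the empty one, and define
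\[
L_\alpha(b)=\max\Big\{|A|-\alpha|I|:\ A\subseteq I,\ (1-\alpha)\sum_{t\in A}\eta_t\le b\Big\}.
\]
Since $|A|-\alpha|I|\le(1-\alpha)|A|$, we have $0\le L_\alpha(b)\le b/m$.

(a) Fix $t\le T$, and let $r\le t$ be the last time with $E_r\le K$. On $I=\{r+1,\dots,t\}$ we have $E_i>K$, so every cover is skipped and no miss is skipped. Let $A$ be the set of misses in $I$. By Proposition~\ref{prop:pot},
\[
(1-\alpha)\sum_{i\in A}\eta_i\le(1+\lambda_-)(p_{t+1}-p_{r+1})\le B+J .
\]
Thus $E_t-E_r=|A|-\alpha|I|\le L_\alpha(B+J)$. Together with its reflection, this gives
\begin{equation}\label{eq:L}
-K-L_{1-\alpha}(B+J)\le E_t\le K+L_\alpha(B+J),\qquad0\le t\le T,
\end{equation}
and (a) follows.

(b) We first show that $W(\mathcal R)\ge L_\alpha(B-J)$. Let $(A,I)$ be a maximizer for $L_\alpha(B-J)$. Take $q_1=0$. Choose $s_t=(q_t)_++\varepsilon$ for $t\in A$, and $s_t=0$ for $t\notin A$. Put $J'=(1-\alpha+\lambda)M<J$, and consider the quantity $\max\{q_t,J'\}$.
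\begin{itemize}
\item If $q_t\le0$, then $q_{t+1}\le J'$, so the quantity is unchanged.
\item If $q_t>0$ and $t\notin A$, the round is a cover, so the quantity does not increase.
\item If $q_t>0$ and $t\in A$, it increases by at most $\eta_t(1-\alpha+g(\varepsilon))$.
\end{itemize}
Hence $\max\{q_t,J'\}\le J'+B-J+TMg(\varepsilon)$, which is at most $B-\varepsilon$ for small $\varepsilon>0$. All scores are then admissible, and every round in $A$ is a miss. So $\sum_{t\in I}(\err_t-\alpha)\ge L_\alpha(B-J)$. By reflection, $W(\mathcal R)\ge L_{1-\alpha}(B-J)$ as well.

Next, $L_\alpha(2b)\le2L_\alpha(b)+1$. Indeed, suppose that $(A,I)$ is feasible for $2b$ but not for $b$. Remove the first round at which the running sum of $(1-\alpha)\eta_t$ over $A$ exceeds $b$. The two remaining intervals are each feasible for $b$, and the removed round contributes at most one.

Since $B+J\le2(B-J)$, inequality \eqref{eq:L} now gives
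\[
W(\text{ECI-gate})\le2K+L_\alpha(B+J)+L_{1-\alpha}(B+J)\le2K+4W(\mathcal R)+2 .
\]

(c) Take $b$ and $p_t$ from Proposition~\ref{prop:pot}, and let $w$ attain $Q_\beta(b)$. Truncating $w$ at $1/m$ increases neither sum in \eqref{eq:Q}. We may therefore assume that $w_tb\le(B+M)/m\le K$. Put
\[
F_t=E_t-w_tp_{t+1},\qquad \tilde F_t=E_{t-1}-w_tp_t .
\]
Then $F_0=0$ and $\tilde F_t\le F_{t-1}+b(w_{t-1}-w_t)_+$. There are three kinds of rounds.
\begin{itemize}
\item If $\theta_t=1$, then $F_t-\tilde F_t\le\beta-\alpha+\rho_\beta(1-\eta_tw_t)$ by \eqref{eq:step}. The right side is nonnegative, so it also bounds $(F_t)_+-(\tilde F_t)_+$.
\item On a skipped cover, $F_t=\tilde F_t-\alpha$ and $F_t>K-w_tb\ge0$. So $(F_t)_+=(\tilde F_t)_+-\alpha$.
\item On a skipped miss, $F_t\le E_t<0$. So $(F_t)_+=0\le(\tilde F_t)_+$.
\end{itemize}
Summing over $t$ and using \eqref{eq:rise}, we obtain
\[
0\le(F_T)_+\le(\beta-\alpha)(T-D)+Q_\beta(b)-\alpha D .
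\]
This rearranges to $\beta D\le(\beta-\alpha)T+Q_\beta(b)$, as claimed. The converse is Proposition~\ref{prop:adv} with $\delta=1$.\qed

\section{More details on existing guarantees}\label{app:old}

\textbf{Arbitrary learning rates.} Taking $w_t=1/\eta_t$ in Theorem~\ref{thm:main}(a) gives
\[
\frac{|E_T|}T\le\frac{B+M}{T}\sum_{t=1}^T(\Delta_t)_++\max\Big\{\frac{(1-\alpha)\lambda_-}{1+\lambda_-},\ \frac{\alpha\lambda_+}{1+\lambda_+}\Big\}.
\]
For $g\equiv0$, this implies Theorem 2 of \citet{abb2024}. If $g(x)=xf'(x)$ with $|f'|\le c$, then $\lambda_\pm\le c(B+J)$. For $\alpha\le1/2$, the last term is then at most $(1-\alpha)c(B+J)\le c[B+(1-\alpha+\lambda)M]$, which gives \eqref{eq:old}. The restriction $\alpha\le1/2$ is also used in the proof of Proposition 2 of \citet{wu2025}.

\textbf{Fixed learning rate.} Let $N=\lfloor1/\alpha\rfloor$. Theorem 1 of \citet{wu2025} asserts that any $N$ consecutive rounds contain at most one miss, provided that
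\[
\eta>2NB\qquad\text{and}\qquad c<\frac{\min\{\eta,N^2\}}{2N^2[B+(1-\alpha+\lambda)\eta]}.
\]
We do not use this statement, and it needs a stronger condition on $c$. Take $\alpha=0.1$, $B=1$, $\eta=100$ and $f(x)=1/(1+e^{-x/60})$. Then $c=1/240$ and $\lambda=0.224$ satisfy the hypotheses. With $q_1=0$ and $s_t\equiv1$, the first six thresholds are, to one decimal place,
\[
0,\quad90.4,\quad58.1,\quad28.9,\quad7.9,\quad-5.0 .
\]
Rounds 1 and 6 are both misses, whether or not negative thresholds are clipped at zero.

\end{document}
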